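# Counting Catalysts: the Number of Auxiliary Variables Needed for Lossless Structured Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Catalyst regularizer $\|DW\|_{2,1}$ of Jung and Lee describes the weights that can be pruned without loss, and the distance to them, using one auxiliary variable per filter. We ask how many such variables are necessary. Suppose that $s$ of $n$ filters are to be kept, and allow any regularizer that is convex in the weights and in the auxiliary variables separately. Describing the prunable set takes exactly $s$ variables, while reproducing the distance to it takes exactly $n-1$. Our main result is that reproducing the distance within a factor $1+\epsilon$ takes $\min\{n,s/\epsilon\}$ variables, up to logarithmic factors. The lower bound is topological. The upper bound is attained by a regularizer in which pools of filters share catalysts and each filter responds to the largest of them. A nonlinearity is necessary: if $D$ is merely confined to a low-dimensional convex set, the answer becomes $\min\{n,s/\epsilon^2\}$, again up to a logarithmic factor.

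## 1 Introduction

A filter whose weights vanish can be removed from a network without changing its function. The weights that allow such a removal form a union of linear subspaces, so they are not the zero set of any nonnegative convex penalty. Jung and Lee [1] get around this by adding a diagonal matrix $D$ of *catalyst* variables. Their penalty $\|DW\|_{2,1}$ is convex in $W$ and convex in $D$. They prove that its zeros with $D\ne0$ project onto the prunable set. After $D$ is normalized, its sublevel sets project onto the neighborhoods of that set [1, Theorem 3.3].

This extension has one coordinate per filter, as do the standard continuous reformulations of sparsity constraints. Yet a choice of $s$ filters out of $n$ can be written with about $s\log(en/s)$ bits. It is therefore natural to ask whether a much smaller extension can do the same job.

The two halves of the theorem of Jung and Lee turn out to have different costs. We determine both, and the transition between them:

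- **The set and the distance.** Exactly $s$ catalysts are needed for the prunable set, and exactly $n-1$ for the distance to it. For the target of [1], which has $s=n-1$, the normalized Catalyst extension is the smallest possible.
- **Approximate distance.** Accuracy $1+\epsilon$ requires at least $\min\{s/\epsilon,n/3\}$ catalysts for every biconvex regularizer. We construct one with $O\big(\frac s\epsilon\ln\frac{en}s\ln\frac2\epsilon\big)$ catalysts.
- **Nonlinear sharing is more efficient.** If $D$ is an affine function of the catalysts, then $\Omega(\min\{n,s/\epsilon^2\})$ are required. For example, at $s=1$ and $\epsilon=n^{-1/2}$, affine sharing needs $\Omega(n)$ catalysts, while our construction uses $O(\sqrt n\ln^2n)$.

## 2 Related Works

### 2.1 Auxiliary variables for sparsity

Catalyst [1] and its successor IPPRO [2] attach auxiliary variables to every filter. Complementarity and biconvex reformulations of cardinality constraints [3, 4, 5, 6] likewise use an auxiliary variable for every coordinate. The closest is the trimmed Lasso [3, Section 2.2], which writes the $\ell_1$ distance to the $s$-sparse vectors as a minimum over a polytope of dimension $n-1$. The number of *integer* variables in formulations of nonconvex sets is studied in [7, 8]. We know of no earlier bounds relating the number of continuous variables of a biconvex penalty to its accuracy.

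If only the zero set matters, part of the answer is classical. The construction with $s$ variables is Prony's annihilating polynomial (see [9]). For penalties of the form $\|D(z)W\|_{2,1}$, the matching lower bound is essentially Helly's theorem (see [10]). Our contribution at this endpoint is the lower bound for all biconvex regularizers.

### 2.2 Tools from convexity and sketching

We combine Gale's lemma with the Borsuk–Ulam theorem, as Bárány did for Kneser's conjecture [11, 12]. Our volume bound adapts the argument of Danzer and Grünbaum [13], in the multiple-covering form of Naszódi, Szilágyi and Weiner [14]. The $\epsilon^{-2}$ lower bound is related to rank bounds for perturbed identity matrices [15].

The pools in our construction are a variant of the selectors of group testing [16], which have also been used at several scales at once [17]. Reading them by an extremum is the idea of the Count-Min sketch [18]. Correcting false positives with a second structure is familiar from Bloomier filters [19]. We also use Maurey's sampling method (see [9]) and the dual certificates of compressed sensing [20]. The additional difficulty here is that the domain is convex. The catalysts must behave correctly on every *mixture* of encoded masks, with no slack in the number of filters kept.

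## 3 Theoretical Aspects

Section 3.1 states the problem, and Section 3.2 treats the two extreme accuracy requirements. Section 3.3 contains the main theorem. Section 3.4 treats affine sharing. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 3.1 Problem Formulation: Counting Catalysts

Let $W\in\mathbb R^{n\times N}$ have rows (filters) $F_1,\dots,F_n$, and let $\|W\|_{2,1}=\sum_i\|F_i\|_2$. Fix an integer $s$ with $1\le s\le n-1$. All results hold for every $N\ge1$.

**Definition 3.1.** The *prunable set* $X_s$ consists of all $W$ with at most $s$ nonzero filters. We write
$$\operatorname{dist}_s(W)=\min_{V\in X_s}\|W-V\|_{2,1},$$
which is the sum of the $n-s$ smallest filter norms.

The pruning-invariant set $X_{tgt}$ of [1] is $X_{n-1}$.

**Definition 3.2.** A *regularizer with $m$ catalysts* is a function $\mathcal R:\mathbb R^{n\times N}\times K\to[0,\infty)$ that is convex in each of its two arguments, where $K\subseteq\mathbb R^m$ is nonempty and convex. Put $g(W)=\inf_{z\in K}\mathcal R(W,z)$.

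1. $\mathcal R$ is *lossless* if $g^{-1}(0)=X_s$.
2. $\mathcal R$ has *distortion* $\kappa\geq 1$ if $\operatorname{dist}_s\le g\le\kappa\operatorname{dist}_s$.
3. $\mathcal R$ is *diagonal* if $\mathcal R(W,z)=\|D(z)W\|_{2,1}=\sum_id_i(z)\|F_i\|_2$ with convex functions $d_i:K\to[0,\infty)$.
4. $\mathcal R$ is *linear* if it is diagonal and $d_i=|\ell_i|$ with each $\ell_i$ affine.

Let $m_{\rm bi}(\kappa)\le m_{\rm diag}(\kappa)\le m_{\rm lin}(\kappa)$ be the least numbers of catalysts of an arbitrary, a diagonal and a linear regularizer with distortion $\kappa$. We write $\kappa=\infty$ when only losslessness is required.

Distortion $\kappa$ says that the projection of $\{\mathcal R<r\}$ lies between the $r/\kappa$-neighborhood and the $r$-neighborhood of $X_s$, for every $r>0$. Items 1 and 2 thus correspond to the two parts of [1, Theorem 3.3]. A linear regularizer is the penalty of [1] with $D$ confined to a convex set of dimension at most $m$. Without convexity in $z$ the question would be trivial, because one catalyst could parametrize a curve through all pruning masks.

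We identify $w\in\mathbb R^n_{\ge0}$ with the matrix whose $i$th filter is $w_i$ times a fixed unit vector. The indicator vector of $T\subseteq[n]$ is $\mathbf 1_T$.

**Lemma 3.3.** *A diagonal regularizer has distortion $\kappa$ if and only if both of the following hold.*

*(a) $\sum_{i\in T}d_i(z)\ge|T|-s$ for all $z\in K$ and $T\subseteq[n]$.*

*(b) For every $s$-set $S$ and every $\eta>0$, some $z\in K$ satisfies $d(z)\le\kappa\mathbf 1_{S^c}+\eta\mathbf 1$ coordinatewise.*

*Proof.* Evaluating $g\ge\operatorname{dist}_s$ at $\mathbf 1_T$ gives (a). Conversely, put $T_r=\{i:\|F_i\|_2>r\}$. Then (a) gives
$$\mathcal R(W,z)=\int_0^\infty\sum_{i\in T_r}d_i(z)\,dr\ge\int_0^\infty(|T_r|-s)_+\,dr=\operatorname{dist}_s(W).$$

Applying (b) to the $s$ largest filters gives $g\le\kappa\operatorname{dist}_s$. If (b) fails for $S$, then $\kappa\mathbf 1_{S^c}$ lies outside the closure of the convex set $U=\{y:y\ge d(z)\text{ for some }z\in K\}$. So some $w$ satisfies $\langle w,\kappa\mathbf 1_{S^c}\rangle<\inf_{y\in U}\langle w,y\rangle$. Since $U$ is closed upward, $w\ge0$. Hence $\kappa\operatorname{dist}_s(w)<g(w)$. ∎

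### 3.2 The prunable set and the exact distance

Our lower bounds for general regularizers rest on one observation. If there are too few catalysts, two very different weights must use the same catalyst value, and then the whole segment between them is cheap.

**Lemma 3.4.** *Let $\mathcal R$ have $m$ catalysts and let $r\ge m$. Let $V:\mathbb S^r\to\mathbb R^{n\times N}$ and $h:\mathbb S^r\to\mathbb R$ be continuous, with $g\circ V\le h$. For every $\eta>0$ there is $u\in\mathbb S^r$ such that, for all $\lambda\in[0,1]$,*
$$g\big(\lambda V(u)+(1-\lambda)V(-u)\big)\le\lambda h(u)+(1-\lambda)h(-u)+\eta .$$

*Proof.* For each $u$ choose $z_u\in K$ with $\mathcal R(V(u),z_u)<h(u)+\eta$. The finite convex function $\mathcal R(\cdot,z_u)$ is continuous, so $\mathcal R(V(v),z_u)<h(v)+\eta$ for all $v$ in an open neighborhood of $u$.

Take a finite subcover and average the corresponding points $z_u$ with a subordinate partition of unity. By convexity in $z$, this gives a continuous map $\zeta:\mathbb S^r\to K$ with $\mathcal R(V(u),\zeta(u))\le h(u)+\eta$ for all $u$. Since $K\subseteq\mathbb R^m$ and $r\ge m$, the Borsuk–Ulam theorem [12] gives $u$ with $\zeta(u)=\zeta(-u)$. Convexity of $\mathcal R(\cdot,\zeta(u))$ finishes the proof. ∎

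**Theorem 3.5.** *In each of the three classes, $m(\infty)=s$ and $m(1)=n-1$.*

The upper bounds are the known constructions mentioned in Section 2.1. For the lower bounds, we apply Lemma 3.4 to the boundary of a simplex. The proof is in Appendix B.

### 3.3 The approximate distance

Losslessness alone is a weak guarantee, since a small penalty need not mean that the weights to be removed are small. Bounded distortion gives that guarantee. The next theorem determines its cost.

**Theorem 3.6.** *For $0<\epsilon\le1$,*
$$\min\Big\{\frac s\epsilon,\frac n3\Big\}\le m_{\rm bi}(1+\epsilon)\le m_{\rm diag}(1+\epsilon)\le\min\Big\{n-1,\ C\,\frac s\epsilon\,\ln\frac{en}s\,\ln\frac2\epsilon\Big\}.$$

For the lower bound, we apply Lemma 3.4 to a sphere of weights on which antipodal points have disjoint supports. The regularizer attaining the upper bound is defined in Section 4. Both proofs are in Appendix C.

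For diagonal regularizers, a logarithmic dependence on $n$ is unavoidable.

**Theorem 3.7.** *For $1\le\kappa<\infty$ and every integer $t$ with $s<t\le n$,*
$$m_{\rm diag}(\kappa)\ge\frac{s\ln(n/t)}{\ln\big(\kappa t/(t-s)\big)}.$$
*In particular, $m_{\rm diag}(1+\epsilon)\ge\frac s{2\epsilon}\ln\frac{\epsilon n}{3s}$ for $0<\epsilon\le1$.*

The proof, in Appendix D, compares the volume of the catalyst domain with that of its shrunken copies. When $n\ge25s/\epsilon^2$, Theorems 3.6 and 3.7 determine $m_{\rm diag}(1+\epsilon)$ within a factor $O(\ln(2/\epsilon))$.

### 3.4 The cost of linear sharing

The most direct way to save variables is to restrict $D$ to an affine subspace. This is optimal in order at fixed distortion, but it has the wrong dependence on $\epsilon$.

**Theorem 3.8.** *For $0<\epsilon\le1$,*
$$c\min\Big\{n,\frac s{\epsilon^2}\Big\}\le m_{\rm lin}(1+\epsilon)\le\min\Big\{n-1,\ C\,\frac s{\epsilon^2}\ln\frac{en}s\Big\}.$$

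The proof is in Appendix E. Table 1 collects the results. The lower bounds in its second row use $m\ge s$ and, when $n\geq 2s$, Theorem 3.7 with $t=2s$.

**Table 1.** The least number of catalysts. $\tilde\Theta$ hides factors $\ln(en/s)$ and $\ln(2/\epsilon)$. Constants in the second row depend on $\kappa$.

| Requirement | All biconvex | Diagonal | Linear |
|---|---|---|---|
| Lossless | $s$ | $s$ | $s$ |
| Fixed distortion $1<\kappa<\infty$ | between $s$ and $O(s\ln\frac{en}s)$ | $\Theta(s\ln\frac{en}s)$ | $\Theta(s\ln\frac{en}s)$ |
| Distortion $1+\epsilon$ | $\tilde\Theta(\min\{n,s/\epsilon\})$ | $\tilde\Theta(\min\{n,s/\epsilon\})$ | $\tilde\Theta(\min\{n,s/\epsilon^2\})$ |
| Exact distance | $n-1$ | $n-1$ | $n-1$ |

## 4 Construction of the Pooled Regularizer

### 4.1 Components

**Definition 4.1.** A *design of degree $L$* is a list of $L$ partitions of $[n]$. Their blocks are called *pools*, and blocks of different partitions count as different pools. Let $\Gamma(i)$ be the set of the $L$ pools containing $i$, and let $\Gamma(A)=\bigcup_{i\in A}\Gamma(i)$.

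1. An index $i\in A$ is *crowded in $A$* if $|\Gamma(i)\cap\Gamma(A\setminus\{i\})|\ge L/8$.
2. The design is a *$(k,\delta)$-design* if every $A$ with $|A|\le4k$ has at most $\delta|A|$ crowded indices.
3. We put $A^+=\{i\in[n]:|\Gamma(i)\cap\Gamma(A)|\ge L/8\}$ and $A^{++}=(A^+)^+$. Thus $A\subseteq A^+\subseteq A^{++}$.

The next two lemmas are of standard type. They are proved in Appendix A.

**Lemma 4.2.** *For an integer $1\le k\le n/4$ and $0<\delta\le1/8$, there is a $(k,\delta)$-design with at most $C(k/\delta)\ln(en/k)$ pools.*

**Lemma 4.3.** *For an integer $1\le k\le n$ and $0<\rho\le1$, there is a subspace $Y\subseteq\mathbb R^n$ with $\dim Y\le C\rho^{-2}k\ln(en/k)$ and the following property. For every $U\subseteq[n]$ with $|U|\le k$ and every $a\in[-1,1]^U$, some $y\in Y$ equals $a$ on $U$ and satisfies $|y_i|\le\rho$ outside $U$.*

### 4.2 The regularizer

Let $\theta$ be the power of $1/2$ with $\epsilon/24<\theta\le\epsilon/12$, and put $M=s/\theta$. If $4M>n$, then $n<96s/\epsilon$ and Theorem 3.5 already gives the upper bound of Theorem 3.6. So assume $4M\le n$.

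Call $k=s,2s,4s,\dots,M$ the *scales*. For each scale, fix a $(k,\delta_k)$-design from Lemma 4.2, where
$$\delta_k=\frac k{8M}.$$
Fix $Y$ from Lemma 4.3 with $k=4s$ and $\rho=1$. The catalyst $z=(p,y)$ consists of a vector $y\in Y$ and one number $p_b$ for each pool $b$ of each design. Define
$$d_i(z)=(1+\epsilon)\max\Big\{\frac{1+y_i}2,\ \max_{b\ni i}p_b\Big\}.\tag{1}$$

For each $s$-set $S$, define a point $z_S=(p_S,y_S)$ as follows.

- Put $p_{S,b}=0$ if $b$ meets $S$, and $p_{S,b}=1$ otherwise.
- Form $S^{++}$ in the design of scale $s$. Choose $y_S\in Y\cap[-1,1]^n$ equal to $-1$ on $S$ and to $1$ on $S^{++}\setminus S$. This is possible because $|S^{++}|\le4s$ by Lemma A.1(1).

The domain is $K=\operatorname{conv}\{z_S:|S|=s\}$, and the regularizer is $\sum_id_i(z)\|F_i\|_2$.

A filter escapes the penalty only if all its pools are switched off. Switching off the pools of $S$ also shelters some other filters, and $y_S$ restores their penalty. The larger scales control mixtures of masks that are spread over many filters.

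## 5 Discussion

Every lossless diagonal regularizer has the landscape property emphasized in [1]. If $0\in\partial_W\mathcal R(W,z)$, then $W$ minimizes the convex function $\mathcal R(\cdot,z)$, so $D(z)W=0$. Here this also forces $W\in X_s$, since the domain excludes degenerate values such as $D=0$.

The results concern what a regularizer can represent. They make no claim about training with a task loss. The constants in Section 4 are large, and we do not give an efficient projection onto $K$. When a fixed fraction of the filters is kept, Theorem 3.5 shows that one catalyst per filter is already optimal in order. The savings occur at high sparsity.

Logarithmic gaps remain. We do not know whether the factor $\ln(2/\epsilon)$, which counts the scales, is necessary. Nor do we know whether a regularizer that is not diagonal can avoid the factor $\ln(en/s)$.

## 6 Conclusion

Keeping $s$ of $n$ filters requires $s$ catalysts if the regularizer only has to vanish in the right place, and $n-1$ if it has to measure the exact distance. In between, accuracy $1+\epsilon$ costs $\min\{n,s/\epsilon\}$ catalysts up to logarithmic factors. The form $\|DW\|_{2,1}$ is thus nearly optimal among all biconvex regularizers at every accuracy, provided that $D$ may depend nonlinearly on shared variables.

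## A Components of Section 4

### A.1 Proof of Lemma 4.2

Put $k'=4k$, $B=2^{32}k'$ and $L=\lceil16\delta^{-1}\ln(en/k')\rceil$. In each of $L$ partitions, assign every index independently and uniformly to one of $B$ labels. The nonempty label classes are the pools. There are at most $BL\le C(k/\delta)\ln(en/k)$ of them.

Fix $A$ of size $a$ with $1\le a\le k'$, and $Q\subseteq A$ of size $q=\lfloor\delta a\rfloor+1$. Reveal the assignments of $A\setminus Q$, and then the $qL$ assignments of $Q$ one at a time. Call one of the latter a *repeat* if its pool already contains a revealed index. Given the past, this has probability at most $a/B$.

Suppose that every index of $Q$ is crowded in $A$. Then at least $qL/8$ assignments of $Q$ fall in pools containing two or more members of $A$. In each such pool, at least half of the assignments of $Q$ are repeats. Indeed, all of them are repeats if the pool meets $A\setminus Q$. Otherwise there are at least two, and all but the first are repeats.

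So there are at least $qL/16$ repeats. Since $qL\ge16a\ln(en/k')$, the probability of this is at most
$$2^{qL}(a/B)^{qL/16}=2^{-qL}(a/k')^{qL/16}\le(en/k')^{-11a}(a/k')^a .$$
For each $a$ there are at most $(2en/a)^a$ pairs $(A,Q)$. The total failure probability is therefore at most
$$\sum_{a\ge1}\big(2(en/k')^{-10}\big)^a\le\sum_{a\ge1}(2e^{-10})^a<1.\qquad∎$$

### A.2 Proof of Lemma 4.3

We use the theorem of Kashin, Garnaev and Gluskin ([21]; see [9, Chapter 10]). There is an absolute constant $C_0\ge1$ such that, for every integer $1\le r<n$, some subspace $Z\subseteq\mathbb R^n$ of codimension at most $r$ satisfies
$$\|v\|_2\le C_0\sqrt{\ln(en/r)/r}\;\|v\|_1\qquad(v\in Z).$$

Take $r=\lceil4C_0^2\rho^{-2}k\ln(en/k)\rceil\ge k$. If $r\ge n$, use $Y=\mathbb R^n$. Otherwise let $Y=Z^\perp$. For $v\in Z$ and $|U|\le k$, we have $\|v_U\|_1\le\sqrt k\|v\|_2\le\frac\rho2\|v\|_1$. Hence $\|v_U\|_1\le\rho\|v_{U^c}\|_1$.

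The functional $v_{U^c}\mapsto-\langle a,v_U\rangle$ is therefore well defined on $\{v_{U^c}:v\in Z\}$, and it has norm at most $\rho$ with respect to $\ell_1$. By the Hahn–Banach theorem, it is represented by a vector $y_{U^c}$ with $\|y_{U^c}\|_\infty\le\rho$. Setting $y_U=a$ gives $y\in Z^\perp$. ∎

### A.3 Interference within pools

For a design and $x\in\mathbb R^n_{\ge0}$, define the *interference* at $i$ by
$$\beta_i(x)=\min_{b\in\Gamma(i)}\ \sum_{j\in b\setminus\{i\}}x_j .$$

**Lemma A.1.** *Every $(k,\delta)$-design with $\delta\le1/8$ has the following properties.*

*(1) If $|A|\le2k$, then $|A^+|\le2|A|$.*

*(2) If $x\ge0$ and $\sum_jx_j=s$, then at most $4\delta k$ indices satisfy $\beta_i(x)\ge s/k$.*

*(3) Every $T$ with $|T|\le2k$ has a subset $T_{\rm bad}$ such that, for all $x\ge0$ and all $S\subseteq[n]$,*
$$\sum_{i\in T\setminus T_{\rm bad}}\beta_i(x)\le\frac12\sum_{j\notin T}x_j,\tag{A1}$$
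$$|T_{\rm bad}\setminus S^{++}|\le2\delta\,|T\setminus S|.\tag{A2}$$
*In particular, taking $S=\emptyset$ gives $|T_{\rm bad}|\le2\delta|T|$.*

*Proof of (1).* The case $A=\emptyset$ is clear. If $A\ne\emptyset$ and the claim fails, choose $Q\subseteq A^+\setminus A$ with $|Q|=|A|$. Every index of $Q$ is crowded in $A\cup Q$. So half of a set of size at most $4k$ is crowded, a contradiction.

*Proof of (2).* Let $Q$ be any set of at most $k$ indices with $\beta_i(x)\ge s/k$. Draw $k$ indices independently from the distribution $x/s$, and let $A$ be the set drawn. For $i\in Q$, each pool of $i$ meets $A\setminus\{i\}$ with probability at least $1-(1-1/k)^k>5/8$.

The fraction of the pools of $i$ that do so lies in $[0,1]$ and has mean above $5/8$. It is therefore at least $1/8$ with probability at least $1/2$. So for some outcome, at least $|Q|/2$ indices are crowded in $A\cup Q$. Since $|A\cup Q|\le2k$, we get $|Q|\le4\delta k<k$. Thus fewer than $k$ indices satisfy $\beta_i(x)\ge s/k$, and we may take $Q$ to be all of them.

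*Proof of (3).* Put
$$T^*=\{j:|\Gamma(j)\cap\Gamma(T)|\ge L/4\}\supseteq T.$$
For $i\in T$, let $\Gamma_0(i)=\Gamma(i)\setminus\Gamma(T^*\setminus\{i\})$. Define $T_{\rm bad}=\{i\in T:|\Gamma_0(i)|<L/2\}$.

The sets $\Gamma_0(i)$ are disjoint subsets of $\Gamma(T)$, and each $b\in\Gamma_0(i)$ satisfies $b\cap T^*=\{i\}$. Bounding the minimum in $\beta_i$ by the average over $\Gamma_0(i)$ gives
$$\sum_{i\in T\setminus T_{\rm bad}}\beta_i(x)\le\frac2L\sum_{b\in\Gamma(T)}\ \sum_{j\in b\setminus T^*}x_j=\frac2L\sum_{j\notin T^*}|\Gamma(j)\cap\Gamma(T)|\,x_j\le\frac12\sum_{j\notin T}x_j .$$
This is (A1).

For (A2), put $A=T\setminus S$. Since $T\subseteq S\cup A$, we have $T^*\subseteq S^+\cup A^+$. Let $i\in T_{\rm bad}\setminus S^{++}$. Then $i\notin S$, so $i\in A\subseteq A^+$. More than $L/2$ pools of $i$ meet $T^*\setminus\{i\}$, and fewer than $L/8$ meet $S^+$. Hence more than $3L/8$ meet $A^+\setminus\{i\}$, and $i$ is crowded in $A^+$. By (1), $|A^+|\le2|A|\le4k$, so there are at most $2\delta|A|$ such indices. ∎

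## B Proof of Theorem 3.5

**Upper bounds.** Identify $z\in\mathbb R^s$ with the monic polynomial $P_z(x)=x^s+\sum_{j=0}^{s-1}z_jx^j$, and put $\ell_i(z)=P_z(i)$. Let $K$ be the convex hull of the polynomials $\prod_{i\in S}(x-i)$ with $|S|=s$. Since $K$ is compact, $g(W)=0$ exactly when some polynomial in $K$ vanishes at the index of every nonzero filter. This holds exactly when $W\in X_s$. So $m_{\rm lin}(\infty)\le s$.

For the exact distance, take $\ell_i(z)=z_i$ on $K=\operatorname{conv}\{\mathbf 1_{S^c}:|S|=s\}$, as in [3]. Minimizing over the vertices gives $g=\operatorname{dist}_s$. This polytope lies in a hyperplane of $\mathbb R^n$, so $m_{\rm lin}(1)\le n-1$.

**Lower bounds.** Let $s<t\le n$, and use only the first $t$ filters. The unit vectors $u\in\mathbb R^t$ with $\sum_iu_i=0$ form a sphere of dimension $t-2$. On it, define the continuous map
$$V(u)=\mathbf 1_{[t]}-\frac u{\max_iu_i}.$$
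The vector $V(u)$ is nonnegative, has sum $t$, and has at most $t-1$ nonzero entries. Thus
$$\operatorname{dist}_s(V(u))\le t-\frac{st}{t-1}.$$
Moreover, $\mathbf 1_{[t]}$ lies on the segment between $V(u)$ and $V(-u)$.

Suppose that $\mathcal R$ is lossless and $m\le s-1$. Take $t=s+1$, so that $V(u)\in X_s$ for all $u$. Lemma 3.4 with $h=0$ gives $g(\mathbf 1_{[s+1]})\le\eta$ for every $\eta>0$. This contradicts losslessness.

Suppose that $\mathcal R$ has distortion $1$ and $m\le n-2$. Take $t=n$ and $h=n-sn/(n-1)$. Lemma 3.4 with $\eta\to0$ gives $n-s\le n-sn/(n-1)$, again a contradiction. ∎

## C Proof of Theorem 3.6

### C.1 Lower bound

Let $\mathcal R$ have $m$ catalysts and distortion $1+\epsilon$. By Theorem 3.5, $m\ge s$. If $m+2s>n$, then $m>n/3$. So assume that $t=m+2s\le n$, and use only the first $t$ filters.

Gale's lemma [12] gives points $a_1,\dots,a_{m+2s}\in\mathbb S^m$ such that every open hemisphere contains at least $s$ of them. By compactness, there is $\rho>0$ such that the $s$th largest of the numbers $\langle a_i,u\rangle$ is at least $\rho$ for every $u\in\mathbb S^m$. Define
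$$V(u)_i=\min\{1,\langle a_i,u\rangle_+/\rho\}\qquad(i\le t).$$

The entries of $V(u)$ lie in $[0,1]$, and at least $s$ of them equal $1$. So $\operatorname{dist}_s(V(u))=\|V(u)\|_1-s$. Put $\Sigma(u)=\|V(u)\|_1+\|V(-u)\|_1$. The supports of $V(u)$ and $V(-u)$ are disjoint, so
$$\Sigma(u)\le t,\qquad\operatorname{dist}_s\Big(\frac{V(u)+V(-u)}2\Big)=\frac{\Sigma(u)-s}2 .$$

Apply Lemma 3.4 with $h=(1+\epsilon)\operatorname{dist}_s\circ V$ and $\lambda=1/2$. For every $\eta>0$, some $u$ satisfies
$$\Sigma(u)-s\le(1+\epsilon)(\Sigma(u)-2s)+2\eta .$$
Hence $s\le\epsilon(t-2s)+2\eta=\epsilon m+2\eta$. Letting $\eta\to0$ gives $m\ge s/\epsilon$. ∎

### C.2 Upper bound

The bound $n-1$ follows from Theorem 3.5. For the other bound, consider the regularizer of Section 4.2.

There are at most $\log_2(48/\epsilon)$ scales. Since $k/\delta_k=8M$, each design has at most $CM\ln(en/s)$ pools. Also $\dim Y\le Cs\ln(en/s)$ and $M<24s/\epsilon$. The number of catalysts is therefore as claimed.

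The functions (1) are convex and nonnegative on $K$. At $z_S$, they vanish for $i\in S$ and are at most $1+\epsilon$ otherwise. So condition (b) of Lemma 3.3 holds.

For condition (a), fix $z\in K$ and put $\phi_i=d_i(z)/(1+\epsilon)$. We have $(1+\epsilon)(1-6\theta)\ge(1+\epsilon)(1-\epsilon/2)\ge1$. It therefore suffices to prove
$$\sum_{i\in T}\phi_i\ge(1-6\theta)(|T|-s)\qquad\text{whenever }|T|>s.\tag{C1}$$

**Reduction to interference.** Write $z=\mathbb E\,z_S$ for a random $s$-set $S$, and put $x_i=\Pr[i\in S]$. Then $\sum_ix_i=s$. Let $\beta_i^{(k)}$ be the interference $\beta_i(x)$ in the design of scale $k$, and put
$$\bar\beta_i=\min\{1,\ \min_k\beta_i^{(k)}\}.$$
The union bound gives $p_b=\Pr[b\cap S=\emptyset]\ge1-\sum_{j\in b}x_j$. Together with $\phi_i\ge0$, this gives
$$\phi_i\ge1-x_i-\bar\beta_i.\tag{C2}$$

We claim that, for every $A\subseteq[n]$ and every scale $k$,
$$\sum_{i\in A}\bar\beta_i\le\frac{s|A|}k+2\theta k.\tag{C3}$$
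The indices with $\bar\beta_i<s/k$ contribute at most the first term. Assign each remaining index to the smallest scale $k'\le k$ with $\bar\beta_i\ge s/k'$. Then $\bar\beta_i\le2s/k'$. This follows from minimality if $k'>s$, and from $\bar\beta_i\le1$ if $k'=s$. By Lemma A.1(2), at most $4\delta_{k'}k'=k'^2/(2M)$ indices are assigned to $k'$. They contribute at most $sk'/M=\theta k'$. Summing over the scales $k'\le k$ proves (C3).

Now fix $T$ and put $\tau=\sum_{j\notin T}x_j$, so that $\sum_{i\in T}x_i=s-\tau$.

**Case 1: $|T|\ge M$.** By (C3) with $A=T$ and $k=M$, we have $\sum_{i\in T}\bar\beta_i\le3\theta|T|$. So (C2) gives
$$\sum_{i\in T}\phi_i\ge|T|-s-3\theta|T|.$$
Since $|T|\ge2s$, we have $|T|\le2(|T|-s)$, and (C1) follows.

**Case 2: $2s\le|T|<M$.** Choose the scale $k$ with $k\le|T|<2k$, and apply Lemma A.1(3) to its design. Then $|T_{\rm bad}|\le k|T|/(4M)$, so (C3) gives
$$\sum_{i\in T_{\rm bad}}\bar\beta_i\le\theta|T|/4+2\theta k\le3\theta|T|.$$
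By (A1), the other indices of $T$ have total interference at most $\tau/2$. Hence
$$\sum_{i\in T}\phi_i\ge|T|-(s-\tau)-\tau/2-3\theta|T|\ge|T|-s-3\theta|T|,$$
and (C1) follows as in Case 1.

**Case 3: $s<|T|<2s$.** An error proportional to $|T|$ is now too large, and we use the correction $y$. Apply Lemma A.1(3) at scale $s$, where $2\delta_s=\theta/4$. By (C2) and (A1),
$$\sum_{i\in T\setminus T_{\rm bad}}\phi_i\ge\mathbb E\,|(T\setminus T_{\rm bad})\setminus S|-\tau/2 .$$
The definition of $y_S$ gives $\phi_i\ge(1+y_i)/2\ge\Pr[i\in S^{++}\setminus S]$. So (A2) gives
$$\sum_{i\in T_{\rm bad}}\phi_i\ge\mathbb E\,|T_{\rm bad}\setminus S|-\mathbb E\,|T_{\rm bad}\setminus S^{++}|\ge\mathbb E\,|T_{\rm bad}\setminus S|-\frac\theta4\,\mathbb E\,|T\setminus S| .$$
Add these two inequalities and use $\mathbb E\,|T\setminus S|=|T|-s+\tau$. The result is
$$\sum_{i\in T}\phi_i\ge\Big(1-\frac\theta4\Big)(|T|-s+\tau)-\frac\tau2\ge\Big(1-\frac\theta4\Big)(|T|-s).$$

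This proves (C1) in all cases. ∎

## D Proof of Theorem 3.7

Let a diagonal regularizer have $m$ catalysts and distortion $\kappa$. Put $\lambda=(t-s)/(\kappa t)\in(0,1)$, and fix $0<\eta<s/(t(t+1))$. For each $s$-set $S$, choose $z_S$ by Lemma 3.3(b). Let $K_0$ be the convex hull of these points, and let $m_0\le m$ be its dimension. By convexity, every $d_i$ is at most $\kappa+\eta$ on $K_0$.

Consider the copies $K_S=(1-\lambda)z_S+\lambda K_0\subseteq K_0$. For $z\in K_S$ and $i\in S$,
$$d_i(z)\le\lambda\kappa+\eta<1-\frac s{t+1}.$$
By Lemma 3.3(a), at any point $z$ at most $t$ indices satisfy $d_i(z)<1-s/(t+1)$. So every point lies in at most $\binom ts$ of the sets $K_S$. Comparing $m_0$-dimensional volumes (counting measure if $m_0=0$) gives $\binom ns\lambda^{m_0}\le\binom ts$. Therefore
$$\lambda^{-m}\ge\binom ns\Big/\binom ts\ge(n/t)^s,$$
which is the first claim.

The second claim is trivial if $\epsilon n\le3s$. Otherwise take $\kappa=1+\epsilon$ and $t=s+\lceil s/\epsilon\rceil\le3s/\epsilon<n$. Then $\ln(\kappa t/(t-s))\le\epsilon+s/(t-s)\le2\epsilon$, and the claim follows. ∎

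## E Proof of Theorem 3.8

**Upper bound.** Take $Y$ from Lemma 4.3 with $k=s$ and $\rho=\epsilon/3$. For each $s$-set $S$, choose $y_S\in Y$ equal to $1$ on $S$ and at most $\rho$ in absolute value elsewhere. On the convex hull of these points, put $\ell_i(y)=(1-y_i)/(1-\rho)$.

At $y_S$, this vanishes for $i\in S$. For $i\notin S$, it lies between $1$ and $(1+\rho)/(1-\rho)\le1+\epsilon$. So condition (b) of Lemma 3.3 holds. The affine inequalities $\sum_{i\in T}\ell_i\ge|T|-s$ hold at every $y_S$, and hence on the convex hull. This gives (a). The bound $n-1$ follows from Theorem 3.5.

**Lower bound.** Let a linear regularizer have $m$ catalysts and distortion $1+\epsilon$. If $n<3s$ or $\epsilon>1/144$, the claim follows from $m\ge s$. So assume that $n\ge3s$ and $\epsilon\le1/144$.

Let $H$ be the closure of $\ell(K)\subseteq\mathbb R^n$. It is convex and has dimension at most $m$. By Lemma 3.3(a),
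$$\sum_{i\in T}|y_i|\ge|T|-s\qquad(y\in H,\ T\subseteq[n]).\tag{E1}$$
Letting $\eta\to0$ in Lemma 3.3(b) and passing to a subsequence gives, for each $s$-set $S$, a point $y_S\in H$ that vanishes on $S$ and has $|y_{S,i}|\le1+\epsilon$ elsewhere. Taking $T=S\cup\{i\}$ in (E1) shows that $|y_{S,i}|\ge1$ for $i\notin S$.

We first control the signs. Fix an $s$-set $S_0$. After changing the signs of some $\ell_i$, we may assume $y_{S_0}\ge0$. Let $S$ be disjoint from $S_0$, and put $Q=\{i\notin S\cup S_0:y_{S,i}<0\}$. Apply (E1) to $(y_S+y_{S_0})/2$ with $T=S\cup S_0\cup Q$. This gives
$$s+|Q|\le(1+\epsilon)s+\epsilon|Q|/2,$$
so $|Q|\le2\epsilon s$.

Put $t=\min\{n-s,\lfloor s/(8\epsilon^2)\rfloor\}\ge2s$, and fix $I\subseteq[n]\setminus S_0$ with $|I|=t$. For an $s$-set $S\subseteq I$, let $v_S\in\mathbb R^I$ be the restriction of $\mathbf 1-y_S$. These vectors lie in one affine subspace $H'$ of dimension at most $m$. The entries of $v_S-\mathbf 1_S$ are at most $3$ in absolute value on $Q$, and at most $\epsilon$ elsewhere. Hence
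$$\|v_S-\mathbf 1_S\|_2^2\le18\epsilon s+t\epsilon^2\le s/4 .$$

Now choose $S\subseteq I$ uniformly. The covariance matrix of $\mathbf 1_S$ is $\mu\Pi$, where $\Pi$ is the orthogonal projection onto the vectors of sum zero and
$$\mu=\frac{s(t-s)}{t(t-1)}\ge\frac s{2(t-1)}.$$
Let $P$ be the orthogonal projection onto the direction space of $H'$. With Euclidean distance,
$$\frac s4\ge\mathbb E\operatorname{dist}(\mathbf 1_S,H')^2\ge\mu\operatorname{tr}\big((\mathrm{Id}-P)\Pi\big)\ge\mu\,(t-1-m).$$
Therefore $m\ge(t-1)/2\ge t/4\ge c\min\{n,s/\epsilon^2\}$. ∎
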